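# On the Rate of Convergence of DOP Estimators for Bilexical Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

A consistent estimator approaches the unknown distribution, but it may do so very slowly. Its speed can be measured by its *exponent*: the supremum of the $s\le 1/2$ for which its expected $\ell^1$ error on $n$ observations is $O(n^{-s})$.

Prescher, Scha, Sima'an and Zollmann showed that unbiased estimators for Data-Oriented Parsing (DOP) completely overfit the treebank, and they proposed smoothing as the remedy. We ask how much any remedy can gain. Our sources are *bilexical*: trees have bounded branching, and every rule carries one of $k$ words, drawn from a $k\times k$ table given the word of the parent rule.

First, we prove a lower bound that holds for every distribution of tree shapes and, as $k$ grows, for all but a vanishing fraction of the tables. No weighting of the treebank fragments, even one chosen with knowledge of the source, improves on the exponent of the completely overfitting estimator by more than $O(k^{-1/6})$. If the shapes come from a recursive PCFG with finite expected size, both exponents are of order $1/\log k$, whereas an ordinary lexicalized estimator has exponent $1/2$. We then turn to bigram sources. The error term cannot be dropped. For a family of tables with a built-in backoff component, smoothing can multiply the exponent by a large factor, and we determine the best possible exponent asymptotically.

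## 1 Introduction

A treebank grammar can take context into account in two ways. It can condition each rule on nearby material, such as the head-word above it (Eisner 1996, Collins 1997). Or it can enlarge the rules, as DOP does by using all fragments of the treebank trees (Bod 1995). Since a pair of neighbouring words fits into a fragment of depth two, one might expect the second method to subsume the first.

Prescher, Scha, Sima'an and Zollmann (2004) examined DOP from the standpoint of estimation theory. They observed that the relative-frequency distribution over the treebank trees belongs to the DOP model. This estimator is consistent, but it is a look-up table, and they proved that every unbiased DOP estimator likewise gives probability zero to all new trees. They therefore proposed estimators that move some mass from complete trees to smaller fragments. One of these, Backoff DOP, is modelled on the n-gram estimator of Katz (1987).

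Their criterion asks only that *some* mass go to new trees. It leaves open whether enough of that mass can go to the right trees to outperform the look-up table. We show that for typical bilexical sources over a large vocabulary, the gain in the rate of convergence is negligible.

**Background.** Johnson (2002) proved that the DOP1 estimator is inconsistent, and Zollmann and Sima'an (2005) proved that the held-out estimator DOP\* is consistent. Zuidema (2006) showed that the known estimators fail to recover the fragment weights of a source grammar. Infante-Lopez and de Rijke (2004) compared the expressive power of bilexical and tree-substitution grammars. For strings, Rajaraman, Jiao and Ramchandran (2024) proved a positive result: a unigram model over a dictionary of $m$ substrings comes within a factor $1+O(1/\log m)$ of the optimal cross-entropy on a Markov chain with positive transitions. We know of no earlier result showing that *all* DOP estimators are slow on a source that is otherwise easy to learn.

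**Preview.** Let $\alpha$ be the exponent of the relative-frequency estimator, and $\beta$ the best exponent of any DOP estimator. Our main result, Theorem 8, states that

$$\alpha\;\le\;\beta\;\le\;\alpha+O(k^{-1/6})$$

for bilexical sources with bounded branching and a *regular* table. A uniformly random table is regular with probability tending to one as $k\to\infty$. Regular tables are strictly positive, so the obstacle is not a hard constraint such as agreement. Sections 2 and 3 set up the problem, and Section 4 proves the bound. Section 5 shows that neither the error term nor the assumption on the table can be omitted.

## 2 The DOP Model and Bilexical Sources

Fix a finite set of nonterminals, an integer $D\geq1$, and the vocabulary $V=\{1,\dots,k\}$. A *skeleton* $\tau$ is a finite ordered tree of nonterminals in which each node has at most $D$ children. The start symbol $S$ labels the root and no other node. We write $|\tau|$ for the number of nodes, $v^-$ for the parent of $v$, and $\tau_v$ for the set consisting of $v$ and its descendants.

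A *parse-tree* is a pair $x=(\tau,w)$ with $w\in V^\tau$. The word $w_v$ is attached directly to $v$ as an additional, terminal daughter. All productions therefore have the form $A\to a\,B_1\cdots B_r$ with $0\le r\le D$.

A *table* is a $k\times k$ stochastic matrix $M$, and a *backbone* is any probability distribution $P$ on skeletons. Together they define the *bilexical source*

$$p(\tau,w)=P(\tau)\,p_\tau(w),\qquad p_\tau(w)=\prod_{v\in\tau}M(w_{v^-},w_v).$$

By convention, $w_{v^-}=1$ when $v$ is the root. The simplest example is the *bigram source* with continuation probability $\lambda\in(0,1)$. Its skeletons are the chains $S,A,\dots,A$, and the chain with $L$ nodes has probability $(1-\lambda)\lambda^{L-1}$.

A treebank TB consists of $n$ independent draws from $p$. A *fragment* is a connected, non-empty set of productions of a treebank tree. An instance $q$ of the DOP model gives the fragments non-negative weights $\pi$ that sum to one for each root label. The weight of a derivation is the product of the weights of its fragments, and $q(x)$ is the total weight of the derivations of $x$.

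A *DOP estimator* maps every treebank to an instance of its DOP model. We allow this map to depend on $p$, and we allow $q$ to lose mass to infinite derivations. Our lower bounds use only the following property.

**Theorem 1** *Let $q$ be an instance of the DOP model, let $P(\tau)>0$, and put $q_\tau(w)=q(\tau,w)/P(\tau)$. For each non-root node $v$ there are functions $Q_v\ge0$ of the words in $\tau_v$ and $R_v\ge 0$ of the words outside $\tau_v$ such that*

$$\sum_{v} R_v(w)\,Q_v(w)\;\le\; q_\tau(w),$$

*with equality whenever $(\tau,w)$ is not in the treebank.*

Proof: A derivation of $(\tau,w)$ is specified by the set of non-root nodes at which a substitution takes place. The empty set contributes only if $(\tau,w)$ is a treebank tree. Group the other sets by their first node $v$ in preorder. Within a group, the substitution nodes below $v$ and those outside $\tau_v$ are chosen independently. No fragment contains words from both sides, so the total weight of the group factorizes. **q.e.d.**

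## 3 An Excursion into Rates of Convergence

### Risks and Exponents

Logarithms are natural, and $\|\cdot\|$ is the $\ell^1$ norm. The *risk* of an estimator with output $q$ is $r_n=E\|p-q\|$. Its *exponent* is the supremum of the $s\in[0,\frac12]$ with $r_n=O(n^{-s})$.

Let $\alpha$ be the exponent of the relative-frequency estimator $\tilde p$, and let $\beta$ be the supremum of the exponents of all DOP estimators. Both depend on $p$. By Theorem 4 of Prescher et al. (2004), $\tilde p$ is a DOP estimator, so $\alpha\le\beta$.

The next three facts are standard in substance; for the second, compare Karlin (1967). We prove them in the form that we need.

**Theorem 2** *Let $a_i\ge0$ and $n_i\ge1$, and suppose that $r_n\ge\sum_{i:\,n\le n_i}a_i$ for all $n$. Then $\sum_i a_in_i^s<\infty$ for every $s\geq 0$ below the exponent of the estimator.*

Proof: The series $\sum_{j\ge0}2^{js}r_{2^j}$ converges. Considering for each $i$ the largest $2^j\le n_i$ shows that its sum is at least $\sum_ia_i(n_i/2)^s$. **q.e.d.**

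**Theorem 3** *$\alpha$ is the supremum of the $s\in[0,\frac12]$ for which $\sum_xp(x)^{1-s}<\infty$.*

Proof: One direction follows from

$$E|\tilde p(x)-p(x)|\le\min\{2p(x),\sqrt{p(x)/n}\}\le2n^{-s}p(x)^{1-s}.$$

For the other, a tree $x$ with $n\le 1/(2p(x))$ is missing from the treebank with probability at least $\frac12$. Apply Theorem 2 to the trees with $0<p(x)\le\frac12$, taking $a_x=p(x)/2$ and $n_x=1/(2p(x))$. **q.e.d.**

**Theorem 4** *If the backbone is a PCFG with finite expected size, then an estimator that conditions each production on the parent's word has risk $O(n^{-1/2})$.*

Proof: Annotate each label with the word of its parent. The source becomes a PCFG with finitely many annotated labels $C$ and production distributions $\vartheta_C$. Estimate $\vartheta_C$ by relative frequency, using the first $C$-node in preorder of each treebank tree that has one. These productions are independent draws from $\vartheta_C$. If $C$ can occur at all, their number is binomial with mean proportional to $n$, so $E\|\hat\vartheta_C-\vartheta_C\|=O(n^{-1/2})$.

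Now couple the true and the estimated grammar until their first disagreement. The error is at most $\sum_Ce_C\|\hat\vartheta_C-\vartheta_C\|$, where $e_C<\infty$ is the expected number of $C$-nodes under $p$. **q.e.d.**

### Regular Tables

Put

$$\varepsilon=k^{-2/3},\qquad t=\lceil5k^{2/3}\log k\rceil,\qquad \eta=k^{-1/3}\log^2k .$$

Write $X=kM$, and let $Z=\{(a,b):X(a,b)\le\varepsilon\}$ be the set of *rare pairs*. The table is *regular* if the following conditions hold.

(R1) $0<X(a,b)\le4\log k$ for all $a,b$.

(R2) For all $a$ and all $u\in[\frac14,2]$, we have $e^{-\eta}\,\Gamma(1+u)\le\frac1k\sum_bX(a,b)^u\le e^{\eta}\,\Gamma(1+u)$.

(R3) Every set $I\times J\subseteq V\times V$ with $|I|=|J|=t$ contains a rare pair.

**Theorem 5** *A table drawn uniformly from all $k\times k$ stochastic matrices is regular with probability tending to one as $k\to\infty$.*

Proof: We may write $X(a,b)=\xi_{ab}/\bar\xi_a$, where the $\xi_{ab}$ are independent standard exponential variables and $\bar\xi_a$ is the mean of row $a$. With probability at least $1-1/k$, all $\xi_{ab}$ are at most $3\log k$.

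By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the empirical distribution function of $k$ independent draws deviates somewhere by more than $y$ from the true one with probability at most $2e^{-2ky^2}$. So with probability tending to one, the deviation is at most $k^{-2/5}$ in every row. Integration against $u\xi^{u-1}d\xi$ then gives

$$\frac1k\sum_b\xi_{ab}^u=\Gamma(1+u)+O(k^{-2/5}\log^2k),$$

uniformly in $a$ and $u\in[\frac14,2]$. The error is $o(\eta)$. The case $u=1$ shows that $\bar\xi_a=1+o(\eta)$, and (R1) and (R2) follow.

On the same event, every pair with $\xi_{ab}\le\varepsilon/2$ is rare. The probability that some $t\times t$ rectangle has no such pair is at most $k^{2t}e^{-\varepsilon t^2/2}\le k^{-t/2}$. **q.e.d.**

## 4 Rates of Convergence and DOP

It is plausible that each single term $R_vQ_v$ in Theorem 1 accounts for little of $p_\tau$. But $k$ is fixed while the relevant skeletons grow with $n$. The number of terms is therefore unbounded, the terms are arbitrary functions, and their errors may cancel one another.

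We deal with all terms at once by duality. We construct a function that is orthogonal to each of them but correlates well with $p_\tau$.

### Product Tests

Fix a skeleton $\tau$ with $L$ nodes, and a function $Q_v$ of the words in $\tau_v$ for each non-root node $v$. A *product test* is a function

$$\phi(w)=\prod_{v\in\tau}\psi_v(w_{v^-},w_v),$$

where each $\psi_v$ is a real $k\times k$ matrix. Define

$$\nu_v(b)=\sum_{w\in V^{\tau_v}:\,w_v=b}Q_v(w)\prod_{u\in\tau_v\setminus\{v\}}\psi_u(w_{u^-},w_u)$$

for non-root $v$, and for all $v$

$$m_v(b)=\prod_{u\text{ child of }v}\ \sum_{b'}\psi_u(b,b')M(b,b')\,m_u(b').$$

Both involve only the matrices strictly below $v$, so the $\psi_v$ can be chosen bottom-up. Suppose that for every non-root $v$

$$\sum_b\psi_v(a,b)\,\nu_v(b)=0\quad\text{for all }a. \tag{1}$$

Summing first over the words in $\tau_v$, we obtain $\sum_w\phi\,R_vQ_v=0$ for *every* function $R_v$ of the remaining words. On the other hand, if $o$ is the root, then

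$$\sum_w\phi(w)p_\tau(w)=\sum_b\psi_o(1,b)M(1,b)\,m_o(b). \tag{2}$$

For the rest of this section, $M$ is regular and

$$\kappa=64(D+1)\eta,\qquad\gamma=\sqrt\kappa .$$

We take $k$ sufficiently large in terms of $D$. In particular, $\gamma\le\frac14$ and $k^{2\gamma}\le2$, so that $\eta\le\kappa\le\gamma/4$. We also fix $s\in[0,\frac12]$ and put

$$g(a,b)=X(a,b)^{-s}/\Gamma(2-s).$$

The idea of the construction is to enforce (1) with one large entry per row. That entry is placed on a rare pair, where the source hardly notices it.

**Theorem 6** *For any functions $Q_v$ there is a product test that satisfies (1) and the following conditions.*

*(a) $|\psi_v|\le g$ outside $Z$.*

*(b) $|\psi_v|\le k^2$ on $Z$, and $\sum_{b:(a,b)\in Z}|\psi_v(a,b)|M(a,b)\le\eta$ for every $a$.*

*(c) $\sum_w\phi(w)p_\tau(w)\ge e^{-2\kappa L}$.*

Proof: Let $N(a,b)=g(a,b)M(a,b)$. By (R2), every row sum of $N$ is at least $e^{-\eta}$. Since $\Gamma(2-s)\ge\frac12$, we also have these bounds:

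- every entry of $N$ is at most $8(\log k)/k$, by (R1);
- the rare pairs contribute at most $2\sqrt\varepsilon\le\eta$ to each row sum of $N$;
- $g\le2k^{1/3}$ outside $Z$.

Put $c=1-\kappa$. Working bottom-up, we construct for each node $v$ a matrix $\psi_v$ and a set $E_v$ of fewer than $t$ words such that

$$\sum_b\psi_v(a,b)M(a,b)\,m_v(b)=\begin{cases}c^{|\tau_v|}&\text{if }a\notin E_v,\\0&\text{if }a\in E_v.\end{cases}\tag{3}$$

Suppose that this has been done for the children of $v$, and let $W$ be the union of their sets $E_u$. Then $|W|\le Dt$. The function $m_v$ equals $0$ on $W$ and $c^{|\tau_v|-1}$ elsewhere.

Assume that $v$ is not the root. Let $H$ consist of $t$ words with the largest values of $|\nu_v|$. Let $E_v$ be the set of those $a$ for which $\{a\}\times H$ contains no rare pair. By (R3), $|E_v|<t$. We set these rows of $\psi_v$ to zero.

For any other $a$, choose $b_a\in H$ with $(a,b_a)\in Z$, and let $J_a=\{b\notin H:(a,b)\notin Z\}$. Define

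$$\tilde\psi(a,b)=g(a,b)\quad(b\in J_a),\qquad\tilde\psi(a,b_a)=-\sum_{b\in J_a}g(a,b)\frac{\nu_v(b)}{\nu_v(b_a)},$$

and let the other entries of the row be zero. If $\nu_v(b_a)=0$, then $\nu_v$ vanishes on $J_a$, and we put $\tilde\psi(a,b_a)=0$. In either case the row is orthogonal to $\nu_v$.

The ratios in the sum have absolute value at most one. Hence $|\tilde\psi(a,b_a)|\le2k^{4/3}\le k^2$, and $|\tilde\psi(a,b_a)|M(a,b_a)\le2k^{-1/3}\le\eta$. Using $t\le6k^{2/3}\log k$, we find

$$\sigma_a:=\sum_{b\notin W}\tilde\psi(a,b)M(a,b)\;\ge\; e^{-\eta}-2\eta-(D+1)\,t\,\frac{8\log k}{k}\;\ge\;1-3\eta-48(D+1)\eta\;\ge\; c .$$

So the row $\psi_v(a,\cdot)=(c/\sigma_a)\tilde\psi(a,\cdot)$ satisfies (1), (3), (a) and (b).

At the root, (1) is not required. We use the same construction with $H=E_v=\emptyset$ and without the entry $b_a$. By (2) and (3), $\sum_w\phi\,p_\tau=c^L\ge e^{-2\kappa L}$. **q.e.d.**

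### The Error on One Skeleton

The test may be very large on labelings with many rare pairs, so it does not yet bound the $\ell^1$ error usefully. This is where we need the weights to be non-negative. A non-negative product $R_vQ_v$ can be cut down on each side separately. It then remains a product, and the sum of the products remains below $q_\tau$. The truncation plays the same role as in the Bonferroni inequalities.

Define

$$\omega=(\log\Gamma)'(2-s)\in(0,1),\qquad h=\log k-\omega,\qquad g_0=\frac{e^{-s\omega}}{\Gamma(2-s)} .$$

Since $\log\Gamma$ is convex and $\Gamma(2)=1$, we have $g_0\ge1$. Applying (R2) from the leaves upwards gives

$$\sum_wp_\tau(w)^{1-s}\le\big(k^s\,\Gamma(2-s)\,e^\eta\big)^L=g_0^{-L}e^{(sh+\eta)L}. \tag{4}$$

**Theorem 7** *There is an $L_0$, depending only on $k$ and $D$, with the following property. Let $\tau$ have $L\ge L_0$ nodes and $P(\tau)>0$. If $n\le n_\tau:=e^{(h-19\gamma)L}/P(\tau)$, then every DOP estimator satisfies*

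$$E\|p_\tau-q_\tau\|\;\ge\; g_0^{-L}e^{-11\gamma L}.$$

Proof: *Step 1: truncation.* Put $Y=\log X-\omega$. Let $f=-sY$ outside $Z$, and $f=2\log k$ on $Z$. Then $f\le2\log k$ everywhere. Any test as in Theorem 6 satisfies $|\psi_v|\le g_0e^{f}$, because $g=g_0e^{-sY}$ and $g_0\ge1$.

For a function $G$ on word pairs and a set $U$ of nodes, write $G_U(w)=\sum_{u\in U}G(w_{u^-},w_u)$. Fix the treebank, take $R_v$ and $Q_v$ from Theorem 1, and define

$$R'_v=R_v\cdot\mathbf 1[f_{\tau\setminus\tau_v}\le5\gamma L],\qquad Q'_v=Q_v\cdot\mathbf 1[f_{\tau_v\setminus\{v\}}\le5\gamma L],\qquad q'=\sum_vR'_vQ'_v .$$

The function $R'_v$ still depends only on the words outside $\tau_v$, and $Q'_v$ only on those inside. Let $\phi$ be the test that Theorem 6 provides for the $Q'_v$. Then $\sum_w\phi\,q'=0$.

Call $w$ *typical* if $Y_\tau(w)\le5\gamma L$ and all $2(L-1)$ indicators above equal one. Call $w$ *seen* if $(\tau,w)$ is in the treebank.

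Suppose that $w$ is typical or that $q'(w)>0$. Since we may assume $L\ge2$, there is a $v$ for which both indicators equal one. So $f_\tau(w)\le10\gamma L+2\log k$, and therefore

$$|\phi(w)|\le B:=k^2g_0^Le^{10\gamma L}.$$

If $w$ is typical and unseen, then $q'(w)=q_\tau(w)$. For every $w$ we have $0\le q'\le q_\tau$, which implies $|p_\tau-q'|\le p_\tau+\mathbf 1[q'>0]\,|p_\tau-q_\tau|$. Consequently,

$$e^{-2\kappa L}\le\sum_w\phi\,(p_\tau-q')\le B\,\|p_\tau-q_\tau\|+\sum_{w\text{ not typical}}|\phi|\,p_\tau+B\sum_{w\text{ typical, seen}}p_\tau . \tag{5}$$

*Step 2: labelings that are not typical.* We have $(\log\Gamma)''<2$ on $[1,\infty)$. So (R2) and Taylor's theorem give, for $|z|\le\gamma$ and every $a$,

$$\sum_bg(a,b)M(a,b)e^{zY(a,b)}\le e^{\eta}\,\frac{\Gamma(2-s+z)}{\Gamma(2-s)}\,e^{-z\omega}\le e^{\eta+\kappa}.$$

Let $G$ be one of the functions $0$, $f$ and $Y$. Outside $Z$, the function $\gamma G$ has the form $zY$ with $|z|\le\gamma$. On $Z$, we have $e^{\gamma G}\le k^{2\gamma}\le2$. By Theorem 6(a) and (b),

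$$\sum_b|\psi_v(a,b)|M(a,b)e^{\gamma G(a,b)}\le e^{\eta+\kappa}+2\eta\le e^{2\kappa}.$$

Summing from the leaves upwards gives $\sum_w|\phi|\,p_\tau\, e^{\gamma G_U}\le e^{2\kappa L}$ for every node set $U$. As $\gamma^2=\kappa$, the labelings with $G_U>5\gamma L$ contribute at most $e^{-3\kappa L}$ to $\sum_w|\phi|\,p_\tau$. Typicality consists of fewer than $2L$ such conditions. So the middle term on the right of (5) is at most $2Le^{-3\kappa L}$.

*Step 3: labelings that are typical and seen.* Typicality does not depend on the treebank. A typical $w$ satisfies $p_\tau(w)=e^{-hL+Y_\tau(w)}\le e^{(5\gamma-h)L}$, and it is seen with probability at most $nP(\tau)p_\tau(w)$. By (4), the expectation of the last term of (5) is at most

$$B\,nP(\tau)\,e^{(1+s)(5\gamma-h)L}\sum_wp_\tau(w)^{1-s}\;\le\; k^2\,nP(\tau)\,e^{(18\gamma-h)L}\;\le\;k^2e^{-\gamma L}\;\le\;k^2e^{-4\kappa L}.$$

For large $L$, the bounds of Steps 2 and 3 add up to at most $\frac12e^{-2\kappa L}$. Taking expectations in (5) yields $E\|p_\tau-q_\tau\|\ge e^{-2\kappa L}/(2B)$. Since $2\kappa\le\gamma/2$, this is at least $g_0^{-L}e^{-11\gamma L}$ for large $L$. **q.e.d.**

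### The Main Result

**Theorem 8** *For every $D$ and all sufficiently large $k$, the following holds for every regular table and every backbone with at most $D$ children per node:*

$$\alpha\;\le\;\beta\;\le\;\alpha+336\sqrt{D+1}\;k^{-1/6}.$$

Proof: Let $0\le s<\beta$, and take a DOP estimator whose exponent exceeds $s$. Its risk is at least $\sum_\tau P(\tau)\,E\|p_\tau-q_\tau\|$. For large $k$ we have $h>19\gamma$, so $n_\tau\ge1$. Theorems 7 and 2 give, with $L=|\tau|$,

$$\sum_{\tau:\,L\ge L_0}P(\tau)^{1-s}\,g_0^{-L}\,e^{shL}\,e^{-(11+19s)\gamma L}<\infty .$$

Only finitely many skeletons have fewer than $L_0$ nodes. Hence (4) implies

$$\sum_{x=(\tau,w)}p(x)^{1-s}e^{-21\gamma|\tau|}<\infty .$$

By (R1), $p(x)\le k^{-|\tau|/2}$ for large $k$. Put $\delta=42\gamma/\log k=336\sqrt{D+1}\,k^{-1/6}$. Then $p(x)^\delta\le e^{-21\gamma|\tau|}$, so $\sum_xp(x)^{1-s+\delta}<\infty$. Theorem 3 gives $\alpha\ge s-\delta$, and we let $s$ tend to $\beta$. **q.e.d.**

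The next theorem gives the scale against which the error term should be read.

**Theorem 9** *Fix a backbone, and let $P_L$ be the probability that a skeleton has $L$ nodes. Suppose that $\lambda=\limsup_LP_L^{1/L}$ lies in $(0,1)$. Then, as $k\to\infty$ and uniformly over regular tables, both $\alpha$ and $\beta$ equal*

$$(1+o(1))\,\frac{\log(1/\lambda)}{\log k}.$$

Proof: There are at most $(Ck)^L$ parse-trees whose skeleton has $L$ nodes, where $C$ depends only on the number of nonterminals. By (R1) and Hölder's inequality,

$$\sum_LP_L\Big(\frac{k}{4\log k}\Big)^{sL}\;\le\;\sum_xp(x)^{1-s}\;\le\;\sum_LP_L^{1-s}(Ck)^{sL}.$$

The root test and Theorem 3 give the claim for $\alpha$. Theorem 8 transfers it to $\beta$. **q.e.d.**

The hypothesis holds for bigram sources. More generally, it holds for every PCFG backbone with infinite support and finite expected size: pumping gives $\lambda>0$, and subcritical branching gives $\lambda<1$.

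On such a source with a regular table, conditioning on the parent's word has exponent $\frac12$ by Theorem 4, and complete overfitting has an exponent of order $1/\log k$. DOP1, DOP\*, Backoff DOP and every other DOP estimator can add at most $O(k^{-1/6})$ to the latter.

Nor would it help to admit unseen fragments built from productions of the same form. Theorem 1 remains true as long as the *complete trees with root $S$* among the fragments come from the treebank.

## 5 What Backoff Can Gain

We now show that Theorem 8 needs both its error term and an assumption on the table. Throughout this section, $p$ is a bigram source with continuation probability $\lambda$ and a strictly positive table.

### A Backoff Estimator

Split the table into a unigram floor and a remainder:

$$\mu(b)=\min_aM(a,b),\qquad\theta=\sum_b\mu(b),\qquad K(a,b)=M(a,b)-\mu(b).$$

A step taken according to $\mu$ forgets the previous word, so a substitution can take place there without loss. This is the splitting technique for Markov chains of Nummelin (1978) and Athreya and Ney (1978).

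A fragment consists of a root label and words $a_1,\dots,a_j$. It is either closed, or open with a substitution site at its end. Give it the weight

$$\pi=\iota(a_1)\prod_{i<j}\lambda K(a_i,a_{i+1})\cdot\begin{cases}1-\lambda&\text{if closed,}\\ \lambda\theta&\text{if open,}\end{cases}\tag{6}$$

where $\iota=M(1,\cdot)$ for root $S$ and $\iota=\mu/\theta$ for root $A$. The rows of $K$ sum to $1-\theta$, so the weights of all conceivable fragments sum to one for each root label. In the sum over derivations, each transition receives the factor $\lambda K+\lambda\mu=\lambda M$. Thus this infinite grammar generates exactly $p$.

The estimator has three steps:

(1) ESTIMATION. Estimate $\lambda$ and $M$ as in Theorem 4.

(2) SPLITTING. Compute the weights (6) from the estimates $\hat\lambda$ and $\hat M$.

(3) RESTRICTION. Keep the fragments that occur in the treebank, and renormalize for each root label.

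We carry out these steps if $\hat M>0$, $0<\hat\lambda<1$, and the treebank contains a closed one-word fragment for each root label. The result is then a proper probability distribution. Otherwise, which happens with probability $O(n^{-1/2})$, we output $\tilde p$.

Let $\rho$ denote the spectral radius, and put $K_s(a,b)=K(a,b)M(a,b)^{-s}$.

**Theorem 10** *If $s\in[0,\frac12]$ and $\lambda^{1-s}\rho(K_s)<1$, then the backoff estimator has risk $O(n^{-s})$. Consequently, $\beta>\alpha$ for every bigram source with a positive table and $\alpha<\frac12$.*

Proof: Let $\Delta$ and $\hat\Delta$ be the distributions on derivations given by (6) with the true and the estimated parameters. After the word $a$, a derivation stops with probability $1-\lambda$. It extends the current fragment by $b$ with probability $\lambda K(a,b)$, and starts a new fragment with $b$ with probability $\lambda\mu(b)$. These probabilities are Lipschitz in $(\lambda,M)$. So the coupling in the proof of Theorem 4 gives $E\|\Delta-\hat\Delta\|=O(n^{-1/2})$.

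Let $U$ be the set of derivations that use a fragment missing from the treebank. Restriction does not decrease the probability of any derivation outside $U$, so it moves $\hat\Delta$ by at most $2\hat\Delta(U)$. The risk is therefore at most $2E\Delta(U)+O(n^{-1/2})$.

Under $\Delta$, a fragment of weight $\pi$ is used at most $\pi/(1-\lambda)$ times in expectation. It occurs in a given treebank tree with probability at least

$$y=c_0\lambda^j\prod_{i<j}M(a_i,a_{i+1}),\qquad c_0=\lambda(1-\lambda)\min M .$$

So it is missing with probability at most $e^{-ny}\le(ny)^{-s}$. Summing over fragments gives

$$E\Delta(U)\le C\,n^{-s}\sum_{j\ge1}\lambda^{(1-s)j}\sum_{a,b}(K_s^{\,j-1})(a,b),$$

with $C$ independent of $n$. The series converges by hypothesis.

For the second claim, let $M_s$ have the entries $M(a,b)^{1-s}$. Theorem 3 and continuity give $\lambda^{1-\alpha}\rho(M_\alpha)\le1$. Entrywise, $K_\alpha\le(1-\min M)M_\alpha$. So the hypothesis holds at $s=\alpha$, and by continuity it holds slightly beyond. **q.e.d.**

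### Sources that Back Off

The gain can be substantial if the source itself mixes a unigram distribution with a sparse bigram table. Here is a family for which product tests determine the gain.

Let $d-1$ be a prime power and $k=d^2-d+1$. Identify the words with the points of a projective plane of order $d-1$, and list its lines as $\ell_1,\dots,\ell_k$. Each line has $d$ points, and two distinct lines share exactly one. For $\theta\in(0,1)$, put

$$M(a,b)=\frac\theta k+\frac{1-\theta}d\,\mathbf 1[b\in\ell_a]. \tag{7}$$

**Theorem 11** *Fix $\lambda,\theta\in(0,1)$ and let $\zeta=\lambda(1-\theta)$. For the bigram source with table (7), as $d\to\infty$,*

$$\alpha\le\frac{\log(1/\lambda)}{\log d},\qquad\beta=\frac{\log(1/\zeta)}{\log(d/\zeta)}+O(1/d).$$

*The backoff estimator attains $\beta$ up to $O(1/d)$.*

Proof: All entries of $M$ are at most $1/d$, so $\sum_xp(x)^{1-s}\ge\sum_LP_L\,d^{sL}$. This gives the bound on $\alpha$.

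The floor of (7) is $\mu=\theta/k$, and the row sums of $K_s$ are at most $(1-\theta)^{1-s}d^s$. So Theorem 10 applies whenever $s\le\frac12$ and $\zeta^{1-s}d^s<1$. For large $d$, the backoff estimator thus has exponent at least $\log(1/\zeta)/\log(d/\zeta)$.

For the converse, put $c=1-\theta-2/d$ and take the $Q_v$ of Theorem 1. We construct a product test with $|\psi_v|\le1$ that satisfies (1) and (3), with $|E_v|\le1$. By induction, $m_v$ equals $c^{|\tau_v|-1}$ except on a set $W$ of at most one word, where it vanishes.

At a non-root node $v$, let $a^*$ maximize $\sum_{b\in\ell_a}|\nu_v(b)|$ over $a$. Put $E_v=\{a^*\}$ and set that row to zero. For $a\ne a^*$, let $\tilde\psi(a,\cdot)$ equal $1$ on $\ell_a\setminus\ell_{a^*}$. By the choice of $a^*$, we can pick values in $[-1,1]$ on $\ell_{a^*}\setminus\ell_a$, and zero elsewhere, so that the row is orthogonal to $\nu_v$. Then

$$\sum_{b\notin W}\tilde\psi(a,b)M(a,b)\ge(d-2)\Big(\frac{1-\theta}d+\frac\theta k\Big)-(d-1)\frac\theta k\ge c .$$

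Scaling the row down gives (3). At the root, we scale down the indicator function of $\ell_a$ in the same way.

We now have $|\phi|\le1$ and $\sum_w\phi\,p_\tau=c^L$. Theorem 1 gives

$$c^L\le\Big\|p_\tau-\sum_vR_vQ_v\Big\|\le\|p_\tau-q_\tau\|+\sum_{w\text{ seen}}p_\tau(w).$$

The last sum has expectation at most $nP_L\chi^L$, where

$$\chi=\sum_bM(a,b)^2=\frac{(1-\theta)^2}d+\frac{2\theta-\theta^2}k .$$

Hence the chain with $L$ nodes contributes at least $P_Lc^L/2$ to the risk whenever $n\le(c/\chi)^L/(2P_L)$. For large $d$, this threshold is at least one. By Theorem 2, every $0\le s<\beta$ satisfies $\lambda c\,(c/(\lambda\chi))^s<1$, and so

$$\beta\le\frac{\log(1/(\lambda c))}{\log(c/(\lambda\chi))}.$$

Finally, $\lambda c=\zeta\,(1+O(1/d))$ and $c/(\lambda\chi)=(d/\zeta)(1+O(1/d))$. **q.e.d.**

Taking $\lambda$ close to one and then $d$ large makes $\beta/\alpha$ arbitrarily large. The difference $\beta-\alpha$ is of order $1/\log k$, so Theorem 8 does not extend to all positive tables. Even on these sources, however, $\beta$ tends to zero as the vocabulary grows.

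## 6 Conclusion

Smoothing frees a DOP estimator from complete overfitting. We proved that on bilexical sources with a regular table, which includes most tables over a large vocabulary, it improves the exponent of convergence by at most $O(k^{-1/6})$. The bound holds for every choice of weights, so it is a limitation of the model itself. For positive bigram tables with $\alpha<\frac12$ the improvement is strictly positive, and for the tables (7) it is asymptotically optimal to substitute exactly where the source backs off.

The results concern the $\ell^1$ error of the tree distribution, not parsing accuracy. The main bound is asymptotic in the vocabulary size, and we do not claim that its constants or the power $1/6$ are optimal. We assumed that words attach directly to their nodes; a layer of preterminals would create further substitution sites, which our proof does not cover. We also assumed that DOP uses the labels of the treebank. By Theorem 4, for PCFG backbones of finite expected size the obstacle disappears once each label is annotated with the word above it.
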